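# The characteristic imset polytope of ordered Bayesian networks with one hidden node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi and Yoshida proved that the characteristic imset polytope (cim-polytope) of the Bayesian networks on $n$ ordered nodes is a product of simplices, with $2^n-2$ facets. We show that no comparable description exists, even with extra variables, once the network has one additional hidden node. Here the imset records the conditional independences among the observed nodes. We begin with diagnosis models. With $m$ observed diseases, one hidden disease and $n$ symptoms, the extension complexity is $2^{(1+o(1))mn}$ as $\min(m,n)\to\infty$. With arbitrarily many diseases, all hidden, it is $2^{(1/2+o(1))n^2}$. We then prove that for $n$ ordered observed nodes and one hidden node it is $2^{(1/4+o(1))n^2}$, and that the same formula holds without the ordering. A linear function can be optimized over these last two polytopes in time $2^{(1/4+o(1))n^2}$, up to a polynomial in the input length. Under the Strong Exponential Time Hypothesis, the constant $1/4$ is optimal for general linear objectives.

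**Key words.** characteristic imset polytope, hidden variable, diagnosis model, ancestral graph, extension complexity

**AMS subject classifications.** 52B12, 62H22, 90C27, 68Q17

## 1. Introduction

A Bayesian network describes the conditional independences among random variables by a directed acyclic graph (DAG). Hemmecke, Lindner and Studený [15] encoded these independences by a 0-1 vector, the *characteristic imset*, in which the usual model selection criteria are affine. Selecting a network is then a linear program over the convex hull of the imsets, the *cim-polytope*. For $n$ nodes its dimension is $2^n-n-1$.

Xi and Yoshida [27] described this polytope completely for two families. For diagnosis models with $m$ diseases and $n$ symptoms, it is a product of simplices with $n2^m$ facets. For the DAGs that respect a fixed ordering of $n$ nodes, it is a product of simplices with $2^n-2$ facets. Later work treats fixed orderings in the family variable polytope [8], tree skeletons [16] and degree bounds [7]. Even without an ordering, dynamic programming finds an optimal network in time $2^{O(n)}$ [26].

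These results assume that every node is observed. In a diagnosis model, for example, no unrecorded disease may cause two symptoms. Hu and Evans [17] and Andrews, Cooper, Richardson and Spirtes [2] extended characteristic imsets to networks with hidden nodes and used them to build scores. The extended imset is still a 0-1 vector indexed by sets of observed nodes. Exact search methods for such networks have been developed [6, 23], but we know of no lower bound, beyond the dimension, on the size of a linear description of their cim-polytopes.

We measure this size by the *extension complexity*, the least number of inequalities in a description that may use additional variables. Our results are in the last column of the table, where $o(1)$ refers to $\min(m,n)\to\infty$ in the first row and to $n\to\infty$ in the others.

| Observed nodes | No hidden node | One hidden node |
|---|---|---|
| $m$ diseases and $n$ symptoms | $n2^m$ facets [27] | $2^{(1+o(1))mn}$ |
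| $n$ ordered nodes | $2^n-2$ facets [27] | $2^{(1/4+o(1))n^2}$ |
| $n$ unordered nodes | optimization in time $2^{O(n)}$ [26] | $2^{(1/4+o(1))n^2}$ |

For diagnosis models, one hidden disease thus makes listing all graphs optimal to first order in the exponent. We prove the same when all diseases are hidden and their number is unrestricted. For general networks, one hidden node makes the extension complexity superpolynomial in the dimension, and the ordering does not affect the leading exponent.

The lower bound $2^{(1/4-o(1))n^2}$ holds for every class that contains the ordered networks with one hidden node. In particular, the cim-polytope of all directed maximal ancestral graphs has extension complexity $2^{\Theta(n^2)}$. Assuming the Strong Exponential Time Hypothesis (SETH), the constant $1/4$ also cannot be lowered for algorithms that optimize arbitrary linear functions over such a class.

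The constant $1/4$ has two sources. In the lower bound, we embed a hard constraint problem using almost all of the $n^2/4$ possible edges of a balanced diagnosis model. In the upper bound, we split the networks into families whose polytopes are again products of simplices. We index the families essentially by partial orders, of which there are $2^{n^2/4+O(n)}$.

Section 2 contains the definitions and formulas for the imsets. Section 3 treats diagnosis models, and Section 4 treats general networks. The longer proofs are in Sections 5, 6 and 7. Section 8 discusses the scope of the results and some open problems.

## 2. Definitions and propositions for models with hidden nodes

Logarithms are to base 2, and $[\,\cdot\,]$ applied to a statement is its truth value. We write $uv$ for $\{u,v\}$. The set $\mathrm{An}(S)$ consists of $S$ and all its ancestors.

**Definition 2.1.** Let $G$ be a DAG whose nodes are divided into a set $N$ of observed nodes and a set of hidden nodes. For $S\subseteq N$ with $|S|\ge2$, put $c_G(S)=0$ if some distinct $u,v\in S$ are d-separated by a set $Z$ with
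$$S\setminus uv\subseteq Z\subseteq N\setminus uv .$$
Otherwise put $c_G(S)=1$. By convention $c_G(S)=1$ for $|S|\le1$. The vector $c_G$ is the *characteristic imset* of $G$. The *cim-polytope* of a class $\mathcal G$ is $\mathbf P_{\mathcal G}=\operatorname{conv}\{c_G:G\in\mathcal G\}$.

This is the imset of Hu and Evans [17, Definition 3.1 and Proposition 3.6]. Two graphs have the same imset exactly when they have the same d-separations among the observed nodes [17, Theorem 3.2]. Without hidden nodes it is the usual characteristic imset.

We use two standard descriptions of d-separation.

- The *moral graph* of a DAG joins any two nodes with a common child and forgets directions. A set $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of $G[\mathrm{An}(uv\cup Z)]$ [21].
- Every $G$ has a *maximal ancestral graph* $M$ on $N$ [24]. This is a simple graph with edges $\to$ and $\leftrightarrow$. If an edge between $u$ and $v$ has an arrowhead at $v$, then $v$ is not an ancestor of $u$. Two nodes are adjacent in $M$ exactly when no set of other observed nodes d-separates them, that is, when $c_G(uv)=1$. A *collider path* is a path whose inner nodes have arrowheads on both sides; a single edge counts as one. A set $Z\subseteq N$ d-separates $u$ and $v$ in $G$ if and only if it separates them in the undirected graph that joins the ends of every collider path of $M[\mathrm{An}_M(uv\cup Z)]$.

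**Proposition 2.2.** *For $|S|\ge 2$, each of the following is equivalent to $c_G(S)=1$.*

*(a) Any two nodes of $S$ are joined in the moral graph of $G[\mathrm{An}_G(S)]$ by a path whose inner nodes are hidden.*

*(b) Any two nodes of $S$ are joined by a collider path in $M[\mathrm{An}_M(S)]$.*

*Proof.* The same argument gives both parts. If $Z\supseteq S\setminus uv$, then $\mathrm{An}(uv\cup Z)\supseteq\mathrm{An}(S)$. So a path of the stated kind between $u$ and $v$ prevents $Z$ from separating them. If there is no such path, take $Z=(\mathrm{An}(S)\cap N)\setminus uv$. Then $\mathrm{An}(uv\cup Z)=\mathrm{An}(S)$, and $Z$ separates $u$ from $v$. ∎

**Definition 2.3.** A *diagnosis model* is a DAG whose nodes are diseases and symptoms, with every edge going from a disease to a symptom. Symptoms are always observed. We consider three classes.

- $\mathcal H_{m,n}$ consists of the diagnosis models with $m$ observed diseases, one hidden disease and $n$ symptoms. Its polytope is $\mathbf Q_{m,n}$.
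- $\mathcal B_n$ consists of the diagnosis models with $n$ symptoms and any number of diseases, all hidden. Its polytope is $\mathbf B_n$.
- $\mathcal H_{[n]}$ consists of the DAGs with $n$ observed nodes and one hidden node $o$, where $o$ has no parents and the edges between observed nodes respect a fixed ordering. Its polytope is $\mathbf Q_{[n]}$.

For $G\in\mathcal H_{[n]}$, let $C$ be the set of children of $o$. Let $\mathrm{pa}(v)$ be the set of *observed* parents of $v$, and put
$$\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\},\qquad T(S)=\bigcup_{u\in\mathrm{An}(S)\cap C}\mathrm{fa}(u).$$

**Proposition 2.4.** *Let $G\in\mathcal H_{[n]}$, let $|S|\ge2$, and let $v$ be the last node of $S$. Then*
$$c_G(S)=\begin{cases}[S\subseteq\mathrm{fa}(v)]&\text{if }v\notin C,\\ [S\subseteq T(S)]&\text{if }v\in C.\end{cases}$$

*Proof.* In the moral graph of $G[\mathrm{An}(S)]$, the neighbors of $o$ form the set $T(S)$; if $o$ is absent, $T(S)$ is empty. Two observed nodes therefore satisfy Proposition 2.2(a) exactly when they are adjacent or both lie in $T(S)$.

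The node $v$ has no child in $\mathrm{An}(S)$. Hence its observed neighbors are the nodes of $\mathrm{pa}(v)$, and these are pairwise adjacent. If $v\notin C$, then $v\notin T(S)$, which gives the first case. If $v\in C$, then $\mathrm{fa}(v)\subseteq T(S)$, which gives the second. ∎

**Remark 2.5.** Nothing is lost by assuming that $o$ has no parents. If it has some, join each of them to each child of $o$ and delete the edges into $o$. This changes neither the observed ancestors of a set nor the pairs that satisfy Proposition 2.2(a). The hidden node may therefore stand anywhere in the ordering.

**Proposition 2.6.** *Let $G$ be a diagnosis model and let $|S|\ge2$.*

*(a) Suppose that there is one hidden disease and that it is a parent of every symptom. Then $c_G(S)=1$ if and only if every disease in $S$ has a child in $S$.*

*(b) Suppose that all diseases are hidden, and let $H$ be the graph that joins two symptoms when they have a common parent. Then $c_G(S)=1$ if and only if $H[S]$ is connected.*

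*Proof.* Part (a) is Proposition 2.4 with the symptoms placed last.

For (b), take a path in $H[S]$ and choose a disease for each of its edges. Consecutive diseases are equal or adjacent in the moral graph, so the ends of the path are joined through hidden nodes. Conversely, the children in $S$ of any one disease lie in a single component of $H[S]$. So the moral graph does not connect different components. ∎

**Definition 2.7.** The *extension complexity* $\operatorname{xc}(\mathbf P)$ is the least number of facets of a polytope that maps affinely onto $\mathbf P$.

Extension complexity is at most the number of vertices, and it does not increase on passing to a face or an affine image. We also use the following theorems.

- (Balas [3].) If $\mathbf P_i$ has $f_i$ facets, then $\operatorname{xc}(\operatorname{conv}\bigcup_i\mathbf P_i)\le\sum_i(f_i+1)$.
- (Yannakakis [28]; see also [9].) Let $\dim\mathbf P\ge1$. Take finitely many affine functions that are nonnegative on $\mathbf P$, and finitely many points of $\mathbf P$. The matrix of values is a sum of at most $\operatorname{xc}(\mathbf P)$ nonnegative matrices of rank one.
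- (Kleitman and Rothschild [19].) There are $2^{n^2/4+O(n)}$ partial orders on $n$ labeled elements.

## 3. The cim-polytopes for diagnosis models with hidden diseases

### 3.1. One hidden disease

**Example 3.1.** Take an observed disease $a$ and symptoms $b_1,b_2$. Without a hidden disease, the four imsets form a square. Now add a hidden parent of both symptoms. In the coordinates $(ab_1,\ ab_2,\ ab_1b_2)$ the imsets become
$$(0,0,0),\quad(1,0,1),\quad(0,1,1),\quad(1,1,1).$$
They form a tetrahedron, because the last coordinate couples the two parent sets.

**Definition 3.2.** Let $|A|=m$ and $|B|=n$. For $Y\subseteq A\times B$, define
$$\rho_Y(A',B')=[\,Y\cap(A'\times B')=\emptyset\,]\qquad(A'\subseteq A,\ B'\subseteq B).$$
The *rectangle polytope* $\mathbf R_{m,n}$ is the convex hull of the vectors $\rho_Y$.

**Lemma 3.3.** *For $n\ge2$, the polytope $\mathbf Q_{m,n}$ has a face affinely isomorphic to $\mathbf R_{m,n}$.*

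*Proof.* For symptoms $b\ne b'$, we have $c_G(bb')=1$ exactly when both are children of the hidden disease. Take the face on which all these coordinates equal 1. Let $Y$ be the set of edges from observed diseases to symptoms. By Proposition 2.6(a), coordinates containing no symptom vanish. For $B'\ne\emptyset$, inclusion and exclusion give
$$c_G(A'\cup B')=\sum_{A''\subseteq A'}(-1)^{|A''|}\rho_Y(A'',B'),\qquad \rho_Y(A',B')=\sum_{A''\subseteq A'}(-1)^{|A''|}c_G(A''\cup B').\tag{3.1}$$
These maps are affine and mutually inverse. ∎

**Theorem 3.4.** *As $\min(m,n)\to\infty$, we have $\log\operatorname{xc}(\mathbf R_{m,n})=(1-o(1))mn$.*

*Proof.* See Section 5.2.

**Theorem 3.5.** *As $\min(m,n)\to\infty$, we have $\operatorname{xc}(\mathbf Q_{m,n})=2^{(1+o(1))mn}$.*

*Proof.* Lemma 3.3 and Theorem 3.4 give the lower bound. The class $\mathcal H_{m,n}$ has $2^{(m+1)n}$ graphs, which gives the upper bound. ∎

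### 3.2. All diseases hidden

Every graph $H$ occurs in Proposition 2.6(b), since we may use one disease for each edge. So $\mathbf B_n$ has $2^{\binom n2}$ vertices.

**Theorem 3.6.** *As $n\to\infty$, we have $\operatorname{xc}(\mathbf B_n)=2^{(1/2+o(1))n^2}$.*

*Proof.* See Section 5.3.

## 4. The cim-polytopes for Bayesian networks with hidden nodes

### 4.1. A lower bound for every class containing $\mathcal H_{[n]}$

Enlarging a class of graphs could lower the extension complexity of its polytope. The next lemma shows that a rectangle polytope survives as a face, whatever graphs are added.

**Lemma 4.1.** *Let $m\ge1$, $k\ge2$ and $n=m+k+2\lceil\log k\rceil+1$. Let $\mathcal G\supseteq\mathcal H_{[n]}$ be a class of DAGs with the same $n$ observed nodes and any numbers of hidden nodes. Then $\mathbf P_{\mathcal G}$ has a face affinely isomorphic to $\mathbf R_{m,k}$.*

*Proof.* See Section 7.1.

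**Theorem 4.2.** *Every class $\mathcal G\supseteq\mathcal H_{[n]}$ with the same $n$ observed nodes satisfies*
$$2^{(1/4-o(1))n^2}\le\operatorname{xc}(\mathbf P_{\mathcal G})\le4^{\binom n2}.$$

*Proof.* Apply Lemma 4.1 with $k=\lfloor n/2\rfloor$, and then Theorem 3.4. For the upper bound, each pair of nodes has four possible states in a maximal ancestral graph. ∎

### 4.2. Covering by products of simplices

**Theorem 4.3.** *The class $\mathcal H_{[n]}$ can be partitioned into at most $2^{n^2/4+O(n)}$ subclasses, each of whose cim-polytopes is a product of simplices with at most $2^n-2$ facets.*

*Proof.* See Section 7.2.

**Theorem 4.4.** *As $n\to\infty$,*
$$\operatorname{xc}(\mathbf Q_{[n]})=2^{(1/4+o(1))n^2}.$$
*The same formula holds for the cim-polytope of all DAGs with $n$ observed nodes and one hidden node.*

*Proof.* Theorem 4.2 gives both lower bounds. Theorem 4.3 and Balas's theorem give the upper bound for $\mathbf Q_{[n]}$. By Remark 2.5, the second polytope is the convex hull of $n!=2^{o(n^2)}$ copies of $\mathbf Q_{[n]}$, so Balas's theorem applies to it as well. ∎

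### 4.3. Linear optimization

SETH states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $r$ variables cannot be decided in time $O(2^{(1-\delta)r})$. In the next theorem the input is an integer vector with one entry for each coordinate of the imset. Running times are stated up to a factor polynomial in the input length.

**Theorem 4.5.**

*(a) A linear function can be minimized over either polytope of Theorem 4.4 in time $2^{(1/4+o(1))n^2}$.*

*(b) Assume SETH. Let $\mathcal G_n\supseteq\mathcal H_{[n]}$ be classes as in Theorem 4.2, and let $0<\delta<1/4$. Then no algorithm minimizes every linear function over $\mathbf P_{\mathcal G_n}$ in time $2^{(1/4-\delta)n^2}$.*

*Proof.* See Section 7.3.

## 5. Proofs in Section 3

### 5.1. Embedding marginal polytopes

Let $\Gamma=(V,E)$ be a graph, and attach a variable $x_v\in\{0,1\}^\ell$ to each node. Each assignment $x$ gives a vector with coordinates $[x_u=\alpha,\ x_v=\beta]$, for $uv\in E$ and $\alpha,\beta\in\{0,1\}^\ell$. The convex hull of these vectors is the *marginal polytope* $\mathbf M(\Gamma,\ell)$.

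**Lemma 5.1.** *For every $\varepsilon\in(0,1/10)$ there are a constant $\Delta$ and graphs $\Gamma_r$, with $r$ nodes and maximum degree at most $\Delta$, that have the following property. If $r$ and $\ell/\log r$ are large enough in terms of $\varepsilon$, then every set $V'$ of at least $(1-\varepsilon)r$ nodes satisfies*
$$\log\operatorname{xc}\mathbf M(\Gamma_r[V'],\ell)\ge(1-7\varepsilon)r\ell.$$

*Proof.* See Section 6.

We will store each $x_v$ in $\ell$ cells of $A\times B$ that share a symptom. A rectangle containing cells of two variables also contains cross cells, which must be kept empty if the rectangle is to read both variables. The next lemma places the variables so that almost every cell can still be used. Its labels are orthogonal representations over a finite field, in the style of Haemers [14], chosen at random to balance the load.

**Lemma 5.2.** *For every $\Delta\ge1$ and $\varepsilon>0$ there are a finite set $\mathcal T$, of size $K$, and a symmetric relation $\mathcal Z\subseteq\mathcal T^2$ with the following property. Let $\Gamma$ have maximum degree at most $\Delta$ and $r$ nodes, with $r$ large enough. Then one can find in polynomial time a set $V'$ of at least $(1-\varepsilon)r$ nodes, and labels $(s_v,t_v)\in\mathcal T^2$ for $v\in V'$, such that*

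1. *no label lies in $\mathcal Z$, and each label is used at most $r/K^2$ times;*
2. *$(s_u,t_v)\in\mathcal Z$ whenever $u,v\in V'$ are adjacent;*
3. *$s_u\ne t_v$ whenever $u,v\in V'$ are equal or adjacent.*

*Proof.* Take a prime $p>6/\varepsilon$. Let $\mathcal T=\mathbb F_p^{\Delta+1}$ and $\mathcal Z=\{(s,t):\langle s,t\rangle=0\}$. Choose all $s_v$ independently and uniformly. Then choose each $t_v$, independently, uniformly from the vectors orthogonal to $s_u$ for all neighbors $u$ of $v$. Property 2 holds by construction.

The vector $t_v$ is independent of $s_v$. It is chosen from a subspace of positive dimension, so $\Pr[t_v=0]\le1/p$. Applying an invertible matrix to every $s_v$, and its inverse transpose to every $t_v$, preserves the distribution. Hence all nonzero values of $t_v$ are equally likely.

Call $(s,t)$ *bad* if $\langle s,t\rangle=0$, or $\langle s,s\rangle=0$, or $s=t$. A node receives a bad label with probability at most $2/p+2/p+1/K\le5/p$. It receives any given label that is not bad with probability at most $1/(K(K-1))$.

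Let $X_\tau$ be the number of nodes with label $\tau$. Nodes at distance at least 3 have independent labels, so
$$\mathbb E\sum_\tau(X_\tau-\mathbb EX_\tau)^2\le(\Delta^2+1)r .$$
Fix an outcome in which the sum is at most this bound. The method of conditional expectations finds one in polynomial time, since the labels of any two nodes depend on a bounded number of choices.

Delete the nodes with bad labels, and keep at most $\lfloor r/K^2\rfloor$ nodes with each other label. By the Cauchy–Schwarz inequality, the number of deleted nodes is at most
$$\frac{5r}{p}+\frac r{K-1}+K^2+K\sqrt{(\Delta^2+1)r}.$$
Since $K-1\ge p$, this is at most $\varepsilon r$ for large $r$. Property 1 now holds, and so does property 3 for $u=v$. For adjacent $u,v$, property 3 follows from $\langle s_u,t_v\rangle=0\ne\langle s_u,s_u\rangle$. ∎

We also use the following form of Möbius inversion. For a finite set of Boolean variables, the functions $[\text{all variables in }U\text{ are }0]$, with $U$ ranging over its subsets, span all real functions. Integer functions have integer coefficients.

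**Lemma 5.3.** *In the setting of Lemma 5.2, suppose that $\lfloor n/K\rfloor\lfloor m/(K\ell)\rfloor\ge r/K^2$. Then one can obtain a face of $\mathbf R_{m,n}$, by requiring certain cells to be absent from $Y$, such that*

- *the vertices of the face correspond bijectively to the assignments $x\in(\{0,1\}^\ell)^{V'}$;*
- *for every clique $U$ of $\Gamma[V']$, every function of $(x_v)_{v\in U}$ is a linear function of these vertices.*

*In particular, $\operatorname{xc}(\mathbf R_{m,n})\ge\operatorname{xc}\mathbf M(\Gamma[V'],\ell)$.*

*Proof.* Choose disjoint sets $A_t\subseteq A$ of size $\ell\lfloor m/(K\ell)\rfloor$ and disjoint sets $B_s\subseteq B$ of size $\lfloor n/K\rfloor$, for $s,t\in\mathcal T$. Each $A_t\times B_s$ splits into at least $r/K^2$ *blocks*, each the product of $\ell$ diseases and one symptom. By property 1, we can give each $v\in V'$ its own block
$$A(v)\times\{b_v\}\subseteq A_{t_v}\times B_{s_v}.$$
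Take the face on which $\rho(\{a\},\{b\})=1$ for every cell $(a,b)$ outside the assigned blocks. Let $x_v$ record the part of $Y$ in the block of $v$.

Let $U$ be a clique, and choose $A'(v)\subseteq A(v)$ for $v\in U$. For distinct $u,v\in U$, the cells of $A'(v)\times\{b_u\}$ lie in $A_{t_v}\times B_{s_u}$. By properties 1 and 2, this set contains no assigned block. Hence, on the face,
$$\rho_Y\Big(\bigcup_{v\in U}A'(v),\ \{b_v:v\in U\}\Big)=\prod_{v\in U}\big[\,Y\cap(A'(v)\times\{b_v\})=\emptyset\,\big].$$
These products span all functions of $(x_v)_{v\in U}$. Applied to the edges of $\Gamma[V']$, this maps the face linearly onto the marginal polytope. ∎

### 5.2. Proof of Theorem 3.4

The polytope has $2^{mn}$ vertices, so only the lower bound needs proof. Its definition is symmetric in $A$ and $B$, so we may assume $m\ge n$.

Fix $\varepsilon\in(0,1/10)$. Take $\Delta$ from Lemma 5.1 and then $K$ from Lemma 5.2. Put
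$$r=K^2\lfloor n/K\rfloor,\qquad\ell=\lfloor m/K\rfloor.$$
As $n\to\infty$, both $r$ and $\ell/\log r$ tend to infinity, and $r\ell=(1-o(1))mn$. Lemma 5.3 applies to $\Gamma_r$, and Lemma 5.1 gives
$$\log\operatorname{xc}(\mathbf R_{m,n})\ge(1-7\varepsilon-o(1))mn.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 5.3. Proof of Theorem 3.6

Again only the lower bound needs proof. Fix $\varepsilon,\Delta,K$ as above, and put
$$\ell=\lfloor(n-K^2)/(2K)\rfloor,\qquad r=2\ell K^2.$$
Label $\Gamma_r$ by Lemma 5.2. Among the symptoms choose disjoint classes $N_t$ of size $2\ell$, for $t\in\mathcal T$. For each $P\subseteq\mathcal T$ of size 1 or 2, choose one further symptom $w_P$.

For $s\ne t$, the pairs between $N_s$ and $N_t$ can be partitioned into stars with $\ell$ leaves, with $2\ell$ stars centered in each class. To see this, halve $N_t$. Join each node of $N_s$ to the first half by one star, and each node of the second half to $N_s$ by two stars. Fix one such partition for each unordered pair $\{s,t\}$. By properties 1 and 3, we can give each $v\in V'$ its own star, with center $z_v\in N_{s_v}$ and leaves in $N_{t_v}$.

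The coordinates indexed by pairs are the edge indicators of the graph $H$ in Proposition 2.6(b). We may therefore define a face of $\mathbf B_n$ by two requirements:

- each $w_P$ is adjacent exactly to the nodes of $\bigcup_{t\in P}N_t$;
- all other pairs outside the assigned stars are nonadjacent.

Let $x_v$ record which edges of the star of $v$ are present.

Take adjacent $u,v\in V'$, and subsets $L_u,L_v$ of the leaves of their stars. Put
$$S_1=\{z_u,z_v,w_{\{s_u,s_v\}}\},\qquad S_2=L_u\cup L_v\cup\{w_{\{t_u,t_v\}}\}.$$
Each set is connected through its node $w_P$. By property 3, the sets are disjoint and neither node $w_P$ has a neighbor in the other set. By properties 1 and 2 and the symmetry of $\mathcal Z$, there is no edge from $z_u$ to $L_v$ or from $z_v$ to $L_u$. Therefore
$$1-c_G(S_1\cup S_2)=[\text{no edge from }z_u\text{ to }L_u]\cdot[\text{no edge from }z_v\text{ to }L_v].$$
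These products span all functions of $(x_u,x_v)$, so the face maps affinely onto $\mathbf M(\Gamma_r[V'],\ell)$. Finally, $r\ell=(1/2-o(1))n^2$ and $\ell/\log r\to\infty$. Apply Lemma 5.1 and let $\varepsilon\to0$. ∎

## 6. Proof of Lemma 5.1 using Fourier analysis

This section assembles known techniques. Exponential lower bounds for marginal polytopes go back to [9]; see also [1]. The lifting theorem of Kothari, Meka and Raghavendra [20] gives bounds of the form we need, but with an unspecified constant in the exponent. We need the constant $1-o(1)$, so we give a full proof.

The hard inequalities come from Tseitin parity constraints, as in [10], in the encoding of [5]. The test function is of the kind used by Grigoriev [13]. The partition into spread sets comes from [11, 12], and the use of decaying Fourier coefficients comes from [20]. The last step is a hyperplane separation argument, as in [25].

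Call a graph *$\kappa$-joined* if there is an edge between any two disjoint sets of $\kappa$ nodes. Induced subgraphs inherit this property.

A $\kappa$-joined graph with at least $3\kappa$ nodes has a *giant component*, outside which lie fewer than $\kappa$ nodes. Indeed, if all components had fewer than $\kappa$ nodes, some union of them would have between $\kappa$ and $2\kappa$ nodes and no edge to the rest. So one component has at least $\kappa$ nodes. It has no edge to the rest, so the rest has fewer than $\kappa$ nodes.

**Proposition 6.1.** *Let $\Gamma=(V,E)$ be connected and $\kappa$-joined, with $r\ge5\kappa$ nodes and maximum degree at most $\Delta$. Put $q=2^\ell$ and $L=16r^3(\Delta+\ell)4^{\Delta r/\kappa}$. If $L<q$, then*
$$\operatorname{xc}\mathbf M(\Gamma,\ell)\ge2^{-\Delta r-1}(q/L)^{r-4\kappa}.$$

*Proof.* **Step 1: small edge sets.** Regard subsets $y\subseteq E$ as vectors over $\mathbb F_2$. Let $\partial y$ be the set of nodes that meet both an edge in $y$ and an edge outside $y$. Call $y$ *small* if at least $\kappa$ nodes meet no edge of $y$. For $J\subseteq V$ with $|J|\le r-3\kappa$, put
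$$\mathcal Y_J=\{y\text{ small}:\partial y\subseteq J\}.$$

We claim that $\mathcal Y_J$ is a linear subspace. Let $V_J$ be the giant component of $\Gamma-J$. If $\partial y\subseteq J$, then $y$ contains either none or all of the edges that meet $V_J$. In the first case $y$ is small. In the second case it is not, because $\kappa$ nodes that meet no edge of $y$ would be disjoint from $V_J$ and have no edge to it. So $\mathcal Y_J$ consists of the $y$ that have $\partial y\subseteq J$ and contain no edge meeting $V_J$. These conditions are linear, which proves the claim.

The set $E$ is not small, while $\emptyset$ and each $\{e\}$ are small. Taking $J$ to be the two ends of $e$ shows that $E\setminus\{e\}$ is not small.

**Step 2: inequalities and a test function.** Choose $\tau_v\in\mathbb F_2$ with $\sum_v\tau_v=1$. Let $E(v)$ be the set of edges at $v$, and let $\Sigma_v$ consist of the vectors in $\mathbb F_2^{E(v)}$ with coordinate sum $\tau_v$. For a family $h$ of maps $h_v:\{0,1\}^\ell\to\Sigma_v$ and an assignment $x$, put
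$$\xi_e=h_u(x_u)_e+h_v(x_v)_e\in\mathbb F_2\qquad(e=uv).$$
Then $\sum_e\xi_e=1$. Hence
$$\Phi(h,x)=|\{e:\xi_e=1\}|-1$$
lies between $0$ and $|E|$. For fixed $h$, it is an affine function of the vertex of $\mathbf M(\Gamma,\ell)$ given by $x$.

Let $h$ and $x$ be independent and uniform, and put $\chi_y=(-1)^{\sum_{e\in y}\xi_e}$. This is a product of one factor for each node. The factor of a node outside $\partial y$ is a constant. The factor of $v\in\partial y$ has the form $\zeta_{v,x_v}$, where for fixed $y$ the $\zeta_{v,\alpha}$ are independent uniform signs determined by $h$. Since $\Gamma$ is connected, $\mathbb E\chi_y=0$ unless $y$ is $\emptyset$ or $E$.

Let $D_0=\sum_{y\text{ small}}\chi_y$. By Step 1, $\mathbb ED_0=1$ and $\mathbb E[D_0\chi_{\{e\}}]=1$. Since $\Phi=\sum_e(1-\chi_{\{e\}})/2-1$, we get $\mathbb E[D_0\Phi]=-1$. Put $D=D_0+1/(2|E|)$. Then
$$\mathbb E[D\Phi]\le-\tfrac12,\qquad D\ge-2^{|E|}.\tag{6.1}$$

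**Step 3: spread sets.** Call a nonempty set $X$ of assignments *spread* if there is a set $J$ with $|J|\le r-4\kappa$ such that

- $x_J$ is constant on $X$;
- for every $I\subseteq V\setminus J$, each value of $x_I$ is taken by at most an $L^{-|I|}$ fraction of $X$.

We prove that every spread set satisfies
$$\Pr_h\Big[\sum_{x\in X}D(h,x)<0\Big]\le q^{-r}.\tag{6.2}$$

Put $\theta=2^{-\Delta r/\kappa}/(2r)$ and $\lambda=r(\Delta+\ell)$, so that $L=4\lambda/\theta^2$. Let $\mu_y(h)$ be the average of $\chi_y(h,x)$ over $X$. Suppose that $I=\partial y\setminus J$ has size $k\ge1$. Up to sign, $\mu_y$ equals
$$\sum_\alpha\Pr_{x\in X}[x_I=\alpha]\prod_{v\in I}\zeta_{v,\alpha_v}.$$
This is a polynomial of degree $k$ in independent signs, and its 2-norm is at most $L^{-k/2}$.

Bonami's inequality [22, Theorem 9.21] states that $\|f\|_\lambda\le(\lambda-1)^{k/2}\|f\|_2$ for such a polynomial $f$ and $\lambda\ge2$. So $\|\mu_y\|_\lambda\le(\theta/2)^k$, and Markov's inequality gives $\Pr[|\mu_y|>\theta^k]\le2^{-\lambda}$. Except with probability $2^{|E|-\lambda}\le q^{-r}$, we therefore have
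$$|\mu_y(h)|\le\theta^{|\partial y\setminus J|}\quad\text{for all }y.$$
Fix such an $h$. We group the small sets $y$ according to $I=\partial y\setminus J$.

- *$I=\emptyset$.* These sets form $\mathcal Y_J$, and each of their functions $\chi_y$ is constant on $X$. Their total contribution $\Psi$ is the sum of a character over a group, so $\Psi\ge0$.
- *$1\le|I|=k\le\kappa$.* The small sets with this $I$ lie in the subspace $\mathcal Y_{J\cup I}$ and form a union of cosets of $\mathcal Y_J$. If two of them agree on all edges meeting $I$, their sum lies in $\mathcal Y_J$. So there are at most $2^{\Delta k}$ cosets. The coset of $y$ contributes $\Psi\mu_y\ge-\Psi\theta^k$.
- *$|I|>\kappa$.* Since $2|E|\le\Delta r$, all these terms together have absolute value at most $2^{|E|}\theta^\kappa\le2^{-|E|}\le1/(2|E|)$.

The constant term of $D$ compensates for the last group. There are at most $r^k$ sets $I$ of size $k$, and $r2^\Delta\theta\le1/2$. So the average of $D$ over $X$ is at least
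$$\Psi\Big(1-\sum_{k\ge1}(r2^\Delta\theta)^k\Big)\ge0 .$$
This proves (6.2).

**Step 4: arbitrary sets.** Put $\eta=(L/q)^{r-4\kappa}$. Every set $X'$ with more than $\eta q^r$ assignments contains a spread set, as follows. Choose $J$ maximal such that some value of $x_J$ is taken by at least an $L^{-|J|}$ fraction of $X'$. The empty set qualifies, so such a $J$ exists. By maximality, the assignments with this value satisfy the bound on $x_I$ for all $I\subseteq V\setminus J$. Moreover $|X'|\le L^{|J|}q^{r-|J|}$, which forces $|J|<r-4\kappa$.

Repeating this, we partition any set $X$ into spread sets and a remainder of size at most $\eta q^r$. Write $f^-=\max(-f,0)$. By (6.1) and (6.2),
$$\mathbb E_h\Big(q^{-r}\sum_{x\in X}D(h,x)\Big)^-\le2^{|E|}(q^{-r}+\eta)\le2^{|E|+1}\eta.\tag{6.3}$$

**Step 5: factorization.** By Yannakakis's theorem,
$$\Phi(h,x)=\sum_{j=1}^Rf_j(h)g_j(x),$$
with nonnegative factors and $R\le\operatorname{xc}\mathbf M(\Gamma,\ell)$. Scale so that $\max g_j=1$. Then $f_j\le|E|$, and $g_j$ is a convex combination of indicator functions. By (6.3),
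$$\mathbb E[Df_jg_j]\ge-|E|\,2^{|E|+1}\eta.$$
Comparison with (6.1) gives $R\ge(|E|\,2^{|E|+2}\eta)^{-1}\ge2^{-\Delta r-1}\eta^{-1}$. ∎

*Proof of Lemma 5.1.* Put $\kappa=\lceil\varepsilon r\rceil$ and $\Delta=2\lceil2/\varepsilon^2\rceil$. Take $\Delta/2$ independent random permutations of $r$ nodes, and join each node to its images, discarding loops and repeated edges. For two fixed disjoint sets of size $\kappa$, one permutation maps no node of the first into the second with probability at most $(1-\kappa/r)^\kappa\le e^{-\varepsilon^2r}$. There are at most $3^r$ such pairs of sets, and $3^re^{-2r}<1$. So some outcome $\Gamma_r$ is $\kappa$-joined.

The giant component of $\Gamma_r[V']$ has more than $(1-\varepsilon)r-\kappa$ nodes, which is at least $5\kappa$ for large $r$. Its marginal polytope is a projection of $\mathbf M(\Gamma_r[V'],\ell)$. Apply Proposition 6.1 to this component, noting that $\log L=O_\varepsilon(\log r+\log\ell)$. We obtain
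$$\log\operatorname{xc}\mathbf M(\Gamma_r[V'],\ell)\ge\big((1-6\varepsilon)r-5\big)(\ell-\log L)-\Delta r-1.$$
This is at least $(1-7\varepsilon)r\ell$ when $r$ and $\ell/\log r$ are large. ∎

## 7. Proofs in Section 4

### 7.1. Proof of Lemma 4.1

Write $N=A\cup W\cup B$, where $B$ consists of the last $k$ nodes and $|A|=m$. Call the nodes of $B$ symptoms and those of $W$ *markers*. The markers are $w_0$ and $w_{i,0},w_{i,1}$ for $1\le i\le\lceil\log k\rceil$. Give the symptoms distinct binary words of length $\lceil\log k\rceil$. Let $W(b)$ consist of $w_0$ and of those $w_{i,j}$ for which the word of $b$ has digit $j$ in position $i$. Then $|W(b)|\ge2$, and $W(b)\not\subseteq W(b')$ for $b\ne b'$.

Let $F$ be the face of $\mathbf P_{\mathcal G}$ defined by the following conditions, in which $b\ne b'$ are symptoms:
$$\begin{aligned}
&c(uv)=0\quad(u\ne v\text{ in }A\cup W),\qquad c(bb')=1,\qquad c(wb)=[w\in W(b)]\quad(w\in W),\\
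&c(wbb')=1\quad(w\in W(b)),\qquad c(ww'b)=1\quad(w\ne w'\text{ in }W(b)).
\end{aligned}\tag{7.1}$$
Take $G\in\mathcal G$ with $c_G\in F$, and let $M$ be its maximal ancestral graph. All ancestors below are taken in $M$. We use the following observation.

$(*)$ *If $u,v$ are nonadjacent, both are adjacent to $z$, and $c_G(uzv)=1$, then both edges have an arrowhead at $z$.*

Otherwise $z$ is a parent of $u$ or of $v$, so $\mathrm{An}(uzv)=\mathrm{An}(uv)$. Proposition 2.2(b) then gives $c_G(uv)=1$, a contradiction.

Apply $(*)$ to $w,b,b'$ with $w\in W(b)\setminus W(b')$, and again with $b$ and $b'$ exchanged. This gives $b\leftrightarrow b'$, so no symptom is an ancestor of another. Apply $(*)$ to $w,b,w'$. Then every edge between a marker and a symptom has an arrowhead at the symptom, so markers have no parents.

Next we show that on $F$,
$$c(aw_0b)\le c(ab)\qquad(a\in A,\ b\in B).\tag{7.2}$$
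Suppose that $c_G(aw_0b)=1$ and that $a,b$ are nonadjacent. Then $M[\mathrm{An}(aw_0b)]$ contains a collider path from $a$ to $b$. Its second node is a symptom $b'\ne b$, and its first edge has an arrowhead at $b'$. So $b'$ is not an ancestor of $a$. It is not an ancestor of $b$ or of $w_0$ either. This contradicts $b'\in\mathrm{An}(aw_0b)$.

Let $F'$ be the face of $F$ on which all inequalities (7.2) are tight, and suppose $c_G\in F'$. If $a$ is adjacent to $b$, then $(*)$ applied to $a,b,w_0$ gives an arrowhead at $b$. So symptoms have no children, and $\mathrm{An}(S)\cap B=S\cap B$ for every $S$.

Now let $|S|\ge2$. If some $u\in S\setminus B$ has no neighbor in $S\cap B$, then $u$ is isolated in $M[\mathrm{An}(S)]$, and $c_G(S)=0$. Otherwise any two nodes of $S$ are joined by a collider path whose inner nodes, at most two, lie in $S\cap B$. Then $c_G(S)=1$.

Let $Y\subseteq A\times B$ record the adjacencies between $A$ and $B$. Let $G_Y$ be the diagnosis model with the edges $Y$, the edges $w\to b$ for $w\in W(b)$, and one hidden parent of all symptoms. By Proposition 2.6(a), we have shown that $c_G=c_{G_Y}$. Conversely, every $G_Y$ belongs to $\mathcal H_{[n]}$ and has its imset in $F'$.

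Finally, for each $S$, either $c_{G_Y}(S)=0$ for all $Y$, or $c_{G_Y}(S)=c_{G_Y}(S\setminus W)$ for all $Y$. Hence (3.1) gives an affine isomorphism between $F'$ and $\mathbf R_{m,k}$. ∎

### 7.2. Proof of Theorem 4.3

Define the *signature* of $G\in\mathcal H_{[n]}$ as the pair $(C,\sigma)$, where
$$\sigma(v)=\begin{cases}\mathrm{An}(v)\cap C&\text{if }v\notin C,\\ T(\{v\})&\text{if }v\in C.\end{cases}$$
In both cases $\sigma(v)\subseteq\mathrm{An}(v)$ and $\sigma(v)\cap C=\mathrm{An}(v)\cap C$. We partition $\mathcal H_{[n]}$ by signature.

**Each subclass gives a product of simplices.** The proper ancestors of $v$ in $C$ form the set
$$U_v=\bigcup_{w\in\mathrm{pa}(v)}(\sigma(w)\cap C).$$
Therefore
$$\sigma(v)=U_v\quad(v\notin C),\qquad\sigma(v)=\mathrm{fa}(v)\cup\bigcup_{u\in U_v}\sigma(u)\quad(v\in C).\tag{7.3}$$
This recursion determines $\sigma$ along the ordering. So a graph in which $o$ has children $C$ has signature $(C,\sigma)$ if and only if (7.3) holds at every node. For fixed $(C,\sigma)$, the equation at $v$ restricts only $\mathrm{pa}(v)$. The parent sets in a subclass are thus chosen independently, each from its own list.

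The signature determines $T(S)$, since
$$\mathrm{An}(S)\cap C=\bigcup_{v\in S}(\sigma(v)\cap C),\qquad T(S)=\bigcup_{u\in\mathrm{An}(S)\cap C}\sigma(u).$$
By Proposition 2.4, every coordinate whose last node lies in $C$ is therefore constant on the subclass.

The coordinates with last node $v\notin C$ are $[S\subseteq\mathrm{fa}(v)]$, as in a network without hidden nodes. If $v$ has $i$ predecessors, its $2^i$ possible parent sets give the vertices of a simplex in these coordinates [27]. The list for $v$ selects a face of this simplex. So the polytope of the subclass is a product of simplices with at most $\sum_{i=1}^{n-1}2^i=2^n-2$ facets.

**Counting signatures.** Let $\preceq$ be the reflexive and transitive closure of the relation "$u\in\sigma(v)$". It is contained in the ancestor relation, so it is a partial order. We claim that
$$u\in\sigma(v)\iff u\preceq v\ \text{ and }\ \{u,v\}\cap C\ne\emptyset.\tag{7.4}$$
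The forward implication holds because $\sigma(v)\subseteq C$ for $v\notin C$. For the converse, suppose $u\preceq v$.

- If $u\in C$, then $u\in\mathrm{An}(v)\cap C\subseteq\sigma(v)$.
- If $u\notin C$ and $v\in C$, then $u\in\sigma(w)$ for some $w\preceq v$. This forces $w\in C$. Hence $w\in\mathrm{An}(v)\cap C$, and $u\in\sigma(w)\subseteq\sigma(v)$.

So the signature is determined by $C$ and $\preceq$. By the theorem of Kleitman and Rothschild, there are at most $2^{n^2/4+O(n)}$ signatures. ∎

### 7.3. Proof of Theorem 4.5

**(a)** List the partial orders contained in the fixed ordering, by adding one node at a time and testing each possible set of predecessors. For each partial order and each $C$, define $\sigma$ by (7.4), and list the parent sets that satisfy (7.3) at each node. Discard the pair if one of the lists is empty.

Otherwise choose the best listed parent set for each $v\notin C$, and any listed parent set for each $v\in C$. By Section 7.2, this graph is optimal in its subclass. Each pair takes $2^{O(n)}$ operations, and every subclass is reached. For unordered nodes, repeat the procedure for all $n!$ orderings.

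**(b)** Suppose that such an algorithm exists. Fix $k$, and take a $k$-CNF formula in $r$ variables. The sparsification lemma [18] writes it, in time $2^{\delta r}r^{O(1)}$, as a disjunction of at most $2^{\delta r}$ $k$-CNF formulas in the same variables. Each has at most $dr$ clauses, where $d$ depends only on $k$ and $\delta$. We treat each of these formulas separately.

Call a variable *heavy* if it occurs in more than $kd/\delta$ clauses. There are at most $\delta r$ heavy variables. Let $\Gamma$ be the graph on all $r$ variables that joins two variables if they share a clause and neither is heavy. Its degrees are bounded in terms of $k$ and $\delta$.

Apply Lemma 5.2 with $\varepsilon=\delta$. Then apply Lemma 5.3 to $\mathbf R_{m,m}$, with $\ell=1$ and $m=K\lceil\sqrt r/K\rceil$. By Lemma 4.1, $\mathbf R_{m,m}$ is a face of $\mathbf P_{\mathcal G_n}$ for
$$n=2m+2\lceil\log m\rceil+1,\qquad\text{so that}\qquad n^2/4=(1+o(1))r.$$

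Try all assignments to the at most $2\delta r$ variables that are heavy or lie outside $V'$. The remaining variables of each clause form a clique of $\Gamma[V']$. By Lemma 5.3 and (3.1), the number of violated clauses is an affine function $g$ of the imset on the resulting face. Each clause contributes a bounded number of bounded integer coefficients.

It remains to force the minimum onto this face. Define three integer affine functions:

- $g_1$ is the number of violated conditions in (7.1);
- $g_2$ is the sum of the slacks in (7.2);
- $g_3$ is the sum of $c(ab)$ over the cells outside the assigned blocks.

The functions $g_1$ and $g_3$ are nonnegative at all vertices, and $g_2$ is nonnegative where $g_1=0$. The face is their common zero set. So for a large enough integer $\Lambda=r^{O(1)}$, the minimum of
$$\Lambda^3g_1+\Lambda^2g_2+\Lambda g_3+g$$
over $\mathbf P_{\mathcal G_n}$ is the least number of violated clauses. Writing down this objective takes time $2^{O(n)}=2^{o(r)}$.

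Altogether we decide satisfiability in time
$$2^{3\delta r}\cdot2^{(1/4-\delta)n^2+o(r)}=2^{(1-\delta+o(1))r}.$$
This holds for every $k$, which contradicts SETH. ∎

## 8. Discussion

### 8.1. Connection to ordering-based search

Xi and Yoshida used their product structure to explain why, given an ordering, parent sets can be optimized one node at a time, which is the scheme of the K2 algorithm. With one hidden node, the same scheme is exact once a signature has been fixed. By Theorem 4.4 and Balas's theorem, this cannot be improved much. Any family of polytopes with $2^{o(n^2)}$ facets each, whose convex hull is $\mathbf Q_{[n]}$, has at least $2^{(1/4-o(1))n^2}$ members.

Bernstein, Saeed, Squires and Uhler [4] proposed searching over partial orders in place of orderings when there are hidden nodes. Our upper bound follows that idea. Our partial order differs from the ancestor order, since it must also record the sets $T(\{v\})$.

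### 8.2. Open problems

We have determined the leading exponent for one hidden node. With two or more, and for all maximal ancestral graphs, Theorem 4.2 gives only $2^{\Theta(n^2)}$ with constant at least $1/4$. Theorem 3.6 does not raise this constant, because we have not shown that $\mathbf B_n$ is a face of the larger polytope.

Our lower bounds concern exact descriptions and arbitrary linear objectives. They do not show that a particular statistical score is equally hard. It would be interesting to know whether the exponent $1/4$ persists for the imset scores of [2, 17] computed from data, or for approximate optimization.
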